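\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Pol}{\mathcal P}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\bf\large Robust tests and convergence rates of posterior distributions\\ for arbitrary stationary Gaussian sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For independent observations, two separated Hellinger balls can always be tested against each other with exponentially small errors. This theorem of Le Cam and Birg\'e is the basis of the general theory of convergence rates. We prove it for stationary Gaussian time series, with no condition on the spectral measure and with universal constants. The theorem is false for general Gaussian vectors. It implies that Xing's prior-dependent integration condition holds automatically in every stationary Gaussian model, and it gives a posterior convergence rate theorem and an oracle inequality that require no mixing, smoothness or boundedness. As applications, we determine the minimax rate for ARMA log-spectra over the whole region of stationarity, and we exhibit an autoregressive prior whose posterior converges, at an explicit rate, for every nondeterministic stationary Gaussian sequence.
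\end{abstract}

\section{Introduction}

This article is about inference for a stationary Gaussian time series whose spectrum may be arbitrarily irregular. Let $X=(X_1,\dots,X_n)$ be consecutive observations of a centered stationary Gaussian sequence in $\R^q$. We assume only that their covariance matrix is nonsingular, so that it lies in the set $\T_n$ of positive definite block Toeplitz matrices of order $nq$. Write $P_\Sigma=N(0,\Sigma)$ and let $\varphi_\Sigma$ be its density. A model is a measurable map $\theta\mapsto\Sigma_\theta$ from a parameter space $\Theta$ to $\T_n$. If $\theta_0$ is the true parameter and $\Pi_n$ is a prior, the posterior is
\[
\Pi_n(B\,|\,X)=\frac{\int_BR_\theta\,\Pi_n(d\theta)}{\int_\Theta R_\theta\,\Pi_n(d\theta)},
\qquad R_\theta=\frac{\varphi_{\Sigma_\theta}(X)}{\varphi_{\Sigma_{\theta_0}}(X)}.
\]
We denote the true law, and the expectation under it, by $P_0$.

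For independent observations, convergence rates are governed by metric entropy because tests between Hellinger balls always exist; see Le Cam \cite{lec} and Birg\'e \cite{bir1,bir2}. For dependent observations, Ghosal and van der Vaart \cite{gv} assume such tests and construct them model by model. Xing \cite{xing} replaced the assumption by a weaker integration condition involving the Hausdorff $\alpha$-entropy of the prior, and proposed that this condition is automatic for distances controlled by the Hellinger affinity of the whole sample (\cite{xing}, Proposition 2). The proof given there treats a mixture of densities as a parameter, so it needs a distance that is convex along mixtures of laws. It does not apply to Gaussian families. Indeed, we shall see that control by the affinity is not sufficient for general Gaussian vectors.

For Gaussian time series, the tests known to us all require regularity of the spectrum. Ghosal and van der Vaart \cite{gv} assume uniformly bounded log-spectral densities and cover the model in the supremum norm. Gao and Zhou \cite{gz} obtain tests for $L_2$-balls of smooth log-spectra. Rousseau, Chopin and Liseo \cite{rcl}, whose work is the closest to ours, allow a pole or zero of fractional order at the origin and cover the remaining factor by multiplicative brackets. Similarly, the rates for autoregressive approximation in \cite{berk,shi,gze} concern spectra bounded away from zero and infinity, and Poskitt \cite{pos} treats fractional and non-invertible cases.

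We show that stationarity alone is enough. Theorem \ref{thm:test} gives tests between balls around any two matrices of $\T_n$, with constants that depend neither on $n$ nor on the spectra. The spectral measures may have any number of poles, zeros, jumps and atoms, may be singular, and may change with $n$. The usual consequences for posteriors and for model selection then hold in the same generality as for independent data. For example, when $q=1$ there is an estimator $\hat f$ of the spectral density $f$ such that
\[
E\int\min\Big\{1,\log^2\frac{\hat f}{f}\Big\}\le C\min_{p\ge1}\Big\{\log\frac{\sigma_p^2}{\sigma_\infty^2}+\frac{p\log n}{n}\Big\}.
\]
Here $\sigma_p^2$ is the error of prediction from $p$ past values and $C$ is universal. The only restriction is on the scale: $e^{-n}\le\sigma_\infty^2\le\sigma_0^2\le e^n$.

The difficulty is that a small ball contains matrices with a few enormous eigenvalues, and these defeat tests based on a fixed quadratic form. Under stationarity, $k$ such eigenvalues can be removed by a linear filter of length $k+1$. The filter is unknown, but the sequences annihilated by some filter of that length form an algebraic variety of small degree, and our tests measure the distance from the data to this variety. A preliminary long filter shortens the series to the relevant dimension, which is why no factor $\log n$ appears in Theorem \ref{thm:test}. Both filters come from the invariant subspace theorem of Pontryagin and Krein \cite{ikl}. We make no claim of computational efficiency.

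Section 2 states the general theorems. Section 3 evaluates our distances for bounded and for rational spectral densities, and Section 4 gives the two applications. Proofs for Sections 2 and 3 are in the Appendix.

The letters $c,C$ denote positive constants that may change from line to line and are universal unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ if also $b\lesssim a$. The Kullback--Leibler divergence is $\KL$, and symmetric matrices are ordered as quadratic forms.

\section{General testing and convergence rate theorems}

For positive definite matrices $\Sigma,\Gamma$, let $t_1\ge t_2\ge\cdots$ be the logarithms of the eigenvalues of $\Gamma^{-1}\Sigma$. We write $t_i=t_i(\Sigma|\Gamma)$ and put
\[
D_0(\Sigma,\Gamma)=\sum_i\min\{t_i^2,1\},\qquad D_1(\Sigma,\Gamma)=\sum_i\min\{t_i^2,|t_i|\}.
\]
Both are symmetric, and $D_0\le D_1$. They correspond to the two distances of \cite{xing}. In a basis that diagonalizes both matrices, $D_0$ is equivalent to the sum of the squared Hellinger distances of the coordinates. The second is equivalent to the logarithmic affinity of the whole sample:
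\[
-\log\int\sqrt{\varphi_\Sigma\varphi_\Gamma}=\frac12\sum_i\log\cosh\frac{t_i}2\approx D_1(\Sigma,\Gamma).
\]
From now on $D$ stands for either $D_0$ or $D_1$. The Courant--Fischer theorem gives $t_{2i-1}(\Sigma|\Gamma)\le t_i(\Sigma|\Lambda)+t_i(\Lambda|\Gamma)$. Treating the positive and the negative $t_i$ separately, we obtain
\begin{equation}\label{eq:tri}
D(\Sigma,\Gamma)\le4D(\Sigma,\Lambda)+4D(\Lambda,\Gamma).
\end{equation}

We also allow an unknown mean. The \emph{order} $\ord\xi$ of a sequence $\xi=(\xi_1,\dots,\xi_n)$ is the least $k$ for which there are real $a_0,\dots,a_k$, not all zero, with
\begin{equation}\label{eq:rec}
a_0\xi_t+a_1\xi_{t+1}+\dots+a_k\xi_{t+k}=0\qquad(1\le t\le n-k).
\end{equation}
Thus $\ord0=0$. A polynomial of degree less than $r$ plus $s$ sinusoids has order at most $r+2s$, whatever the amplitudes and frequencies. Our main result is the following.

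\begin{thm}\label{thm:test}
There are universal constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\Sigma_0,\Sigma_1\in\T_n$ and $\Delta=D(\Sigma_0,\Sigma_1)$. Then $\R^{nq}$ can be partitioned into Borel sets $A_0,A_1$ such that, for $j=0,1$,
\[
P_\Sigma(A_j)\ge1-C_0e^{-c_0\Delta/q}\qquad\text{for all }\Sigma\in\T_n\text{ with }D(\Sigma,\Sigma_j)\le c_0\Delta/q.
\]
If $D=D_0$, the same bound holds for $N(\xi,\Sigma)$ whenever $\ord\xi\le c_0\Delta/q$.
\end{thm}

Stationarity cannot be dropped, even if both centers are white noise. Note that $D(2I,I)\approx n$.

\begin{prop}\label{prop:counter}
For all large $n$ there is a probability measure $\Pi$ on positive definite $n\times n$ matrices, carried by $\{\Gamma:D_1(\Gamma,I)\le\log(1+3n)\}$, such that
\[
\int\min\Big\{\varphi_{2I},\int\varphi_\Gamma\,\Pi(d\Gamma)\Big\}\ge cn^{-1/2}.
\]
\end{prop}

The left side is a lower bound for the sum of the errors of any test. It is also a lower bound for the affinity between $P_{2I}$ and the mixture, so the integration condition fails as well.

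We now return to a stationary model and put $d_n(\theta,\theta')^2=D(\Sigma_\theta,\Sigma_{\theta'})/n$. Fix $0<\alpha<1$. As in \cite{xing}, but with diameters in place of radii, the Hausdorff $\alpha$-constant $\mathcal C(\varepsilon,\Theta_1)$ is the infimum of $\sum_j\Pi_n(B_j)^\alpha$ over countable measurable covers of $\Theta_1$ by sets $B_j$ of $d_n$-diameter at most $\varepsilon$. It never exceeds the corresponding covering number. Set
\[
\delta_0=\sqrt{c_0/q},\qquad K=\min\{\alpha,1-\alpha\}\,c_0/q.
\]

\begin{prop}\label{prop:int}
For every model, prior and $\varepsilon>0$, and every measurable $\Theta_1\subset\{\theta:d_n(\theta,\theta_0)>\varepsilon\}$,
\[
P_0\Big(\int_{\Theta_1}R_\theta\,\Pi_n(d\theta)\Big)^\alpha\le2C_0\,e^{-Kn\varepsilon^2}\,\mathcal C(\delta_0\varepsilon,\Theta_1).
\]
\end{prop}

This is the integration condition. The concentration set of \cite{xing} can be written as $W_n(\theta_0,\varepsilon)=\{\theta:P_0R_\theta^{-1/2}\le e^{3n\varepsilon^2/2}\}$, and the argument of that paper now gives a rate theorem with no testing hypothesis.

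\begin{thm}\label{thm:post}
Let $n\varepsilon_n^2\ge1$, let $r\ge12/K$ be an integer, and let $B_n,\Theta_n\subset\Theta$ be measurable with $\Pi_n(B_n)>0$. Suppose that
\begin{itemize}
\item[(i)] for all integers $j\ge r$,
\[
\mathcal C\big(\delta_0j\varepsilon_n,\{\theta\in\Theta_n:j\varepsilon_n<d_n(\theta,\theta_0)\le2j\varepsilon_n\}\big)\le e^{Kj^2n\varepsilon_n^2/2}\,\Pi_n(B_n)^\alpha;
\]
\item[(ii)] $\Pi_n(\Theta\setminus\Theta_n)\le e^{-6n\varepsilon_n^2}\,\Pi_n(B_n)$.
\end{itemize}
Then
\[
P_0\Pi_n\big(\theta\notin\Theta_n\text{ or }d_n(\theta,\theta_0)>r\varepsilon_n\,\big|\,X\big)\le Ce^{-n\varepsilon_n^2}+\frac{1+\sup_{\theta\in B_n}\KL(P_0,P_{\Sigma_\theta})}{n\varepsilon_n^2}.
\]
If $B_n\subset W_n(\theta_0,\varepsilon_n)$, the last term can be omitted. If this and the other hypotheses hold for all large $n$, with $n\varepsilon_n^2\ge2\log n$, then the posterior probability tends to zero almost surely.
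\end{thm}

The next theorem needs no Kullback--Leibler condition, and the true covariance need not belong to the model.

\begin{thm}\label{thm:sel}
Let $(\Gamma_j)$ be a finite or countable family in $\T_n$, with weights $\omega_j\ge1$ such that $\sum_je^{-\omega_j}\le1$. There is a measurable choice $\hat\jmath=\hat\jmath(X)$ such that, for every $\Sigma\in\T_n$ and $X\sim P_\Sigma$,
\[
E\big[D(\Gamma_{\hat\jmath},\Sigma)+\omega_{\hat\jmath}\big]\le Cq\,\inf_j\big\{D(\Gamma_j,\Sigma)+\omega_j\big\}.
\]
If $D=D_0$ and $X\sim N(\xi,\Sigma)$, the same holds with $Cq\ord\xi$ added on the right.
\end{thm}

\section{Some special cases}

In this section and the next, $q=1$. An integral with no indicated measure is taken over the unit circle with respect to normalized Lebesgue measure. For a spectral measure $\mu$, let $T_n\mu$ be the covariance matrix of $n$ observations and let $f$ be the density of the absolutely continuous part of $\mu$. We identify a density with its measure.

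\subsection{Bounded spectral densities}

Suppose that $|\log f|,|\log g|\le M$, and let $\gamma_h$ be the Fourier coefficients of $f-g$. Then, with constants depending on $M$,
\[
D(T_nf,T_ng)\approx\tr(T_nf-T_ng)^2=\sum_{|h|<n}(n-|h|)\gamma_h^2 .
\]
The last sum lies between $n\|f-g\|_2^2-\sum_h|h|\gamma_h^2$ and $n\|f-g\|_2^2$. Hence, under the conditions of Ghosal and van der Vaart \cite{gv}, the model may be covered in $L_2$ instead of $L_\infty$, a point they left open. This bounded case can also be handled by quadratic forms; compare \cite{gz}.

\subsection{Rational spectral densities}

Let $\A_p$ be the set of all ARMA$(p,p)$ spectral densities
\[
g(z)=\sigma^2\prod_{j=1}^p\frac{|1-\beta_jz|^2}{|1-\alpha_jz|^2},\qquad |z|=1,\quad|\alpha_j|<1,\quad|\beta_j|\le1,
\]
where each list of roots is closed under conjugation. No margin from the unit circle is imposed. Let $\A_{p,n}$ be the subset with $|\log\sigma^2|\le n$. For $\log f$ integrable, define
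\[
\ell(f,g)=\int\min\Big\{1,\log^2\frac fg\Big\},\qquad
\mathcal I(\mu,g)=\int\frac{d\mu}{g}-1-\int\log\frac fg .
\]
Then $\sqrt\ell$ is a metric and $\mathcal I$ is the Itakura--Saito divergence. Since $\min\{1,t^2\}\le3(e^t-1-t)$, we have $\ell(f,g)\le3\mathcal I(\mu,g)$.

\begin{prop}\label{prop:rat}
Let $n\ge2$ and $1\le p\le n$.
\begin{itemize}
\item[(a)] $|D_0(T_ng,T_ng')-n\ell(g,g')|\le4p$ for all $g,g'\in\A_p$.
\item[(b)] $D_0(T_n\mu,T_ng)\le2p+3n\mathcal I(\mu,g)$ for all $g\in\A_p$ and all $\mu$ with $\log f$ integrable.
\item[(c)] There is a set $\mathcal G_p\subset\A_{p,n}$ with at most $n^{Cp}$ elements such that each $g\in\A_{p,n}$ satisfies $D_0(T_ng,T_ng')\le Cp$ for some $g'\in\mathcal G_p$.
\end{itemize}
\end{prop}

Let $a_p$ minimize $\int|a|^2d\mu$ among real polynomials of degree at most $p$ with $a(0)=1$, and let $\sigma_p^2$ be the minimum. By the Szeg\H o--Kolmogorov formula, $\sigma_p^2$ decreases to $\sigma_\infty^2=\exp\int\log f$. The sequence is \emph{nondeterministic} if $\sigma_\infty>0$. In that case $a_p$ has no zeros in the closed unit disc, and the autoregressive density $g_p=\sigma_p^2/|a_p|^2\in\A_p$ satisfies
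\begin{equation}\label{eq:ar}
\mathcal I(\mu,g_p)=\log(\sigma_p^2/\sigma_\infty^2).
\end{equation}

\section{Applications}

We first apply Theorem \ref{thm:sel} to all ARMA models at once, and then Theorem \ref{thm:post} to a continuous prior on autoregressions.

\medskip
\noindent{\it 4.1. ARMA models without a stability margin.}

\begin{thm}\label{thm:arma}
For each $n\ge2$ there is an estimator $\hat f$ such that, for every nondeterministic $\mu$, every $\xi$, and $X\sim N(\xi,T_n\mu)$,
\[
E\,\ell(\hat f,f)\lesssim\inf_{p\ge1}\ \inf_{g\in\A_{p,n}}\Big\{\mathcal I(\mu,g)+\frac{p\log n}{n}\Big\}+\frac{\ord\xi}{n}.
\]
Moreover, fix $0<\gamma<1$. For all large $n$ and $2\le p\le n^\gamma$, with $\xi=0$ and constants depending only on $\gamma$,
\[
\inf_{\tilde f}\ \sup_{f\in\A_{p,n}}E\,\ell(\tilde f,f)\approx\frac{p\log n}{n}.
\]
\end{thm}

The inequality displayed in the Introduction follows from \eqref{eq:ar}. An unknown trend or periodic signal costs only its order, with no logarithm and no dependence on its size.

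\begin{proof}
Apply Theorem \ref{thm:sel} with $D_0$ to the union of the sets $\mathcal G_p$, $p\le n$, giving the elements of $\mathcal G_p$ the weight $Cp\log n$. Let $\hat f\in\mathcal G_{\hat p}$ be the selected density. Take $g\in\A_{p,n}$, where we may assume $p\le n$ because $\ell\le1$. Put $b=n\mathcal I(\mu,g)+p\log n+\ord\xi$. Theorem \ref{thm:sel}, Proposition \ref{prop:rat}(b),(c) and \eqref{eq:tri} give
\[
E\big[D_0(T_n\hat f,T_ng)+\hat p\,\big]\lesssim b.
\]
By Proposition \ref{prop:rat}(a), $nE\ell(\hat f,g)\lesssim b$. Since $n\ell(f,g)\le3b$, the upper bounds follow.

For the lower bound, let $k=\lfloor p/2\rfloor$ and $\eta=c'(\log n)/n$, with $c'$ to be chosen small. The function
\[
b_u(e^{i\lambda})=\frac{\eta^2}{|1-(1-\eta)e^{i(\lambda-u)}|^2}
\]
has integral at most $\eta$. At circular distance $x$ from $u$ it is at most $\min\{1,5\eta^2/x^2\}$, and it is at least $1/2$ if $x\le\eta$. Let $u_j=jL\eta$ for $1\le j\le J=\lfloor1/(L\eta)\rfloor$. For a $k$-element set $S\subset\{1,\dots,J\}$, put
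\[
f_S=1+\sum_{j\in S}(b_{u_j}+b_{-u_j}).
\]
Choose the constant $L$ so large that, at every point, all the functions $b_{\pm u_j}$ except the one with the nearest center sum to at most $1/8$. Then $1\le f_S\le3$, and $f_S\in\A_{p,n}$ by the Fej\'er--Riesz theorem. If $j\in S\setminus S'$, then $f_S\ge3/2$ and $f_{S'}\le9/8$ within distance $\eta$ of $u_j$. Hence $\ell(f_S,f_{S'})\ge c\eta|S\setminus S'|$. Also, since $T_nf_S\ge I$,
\[
\KL(P_{T_nf_S},P_I)\le\tfrac12\tr(T_nf_S-I)\le nk\eta=c'k\log n.
\]
For $J\ge4k$ there are at least $(J/k)^{ck}$ sets $S$ with pairwise $|S\setminus S'|\ge k/4$ (\cite{mas}, Lemma 4.10). For large $n$ we have $J/k\ge n^{(1-\gamma)/2}$. If $c'$ is small in terms of $\gamma$, Fano's inequality now bounds the minimax risk below by $ck\eta$.
\end{proof}

\noindent{\it 4.2. A prior with uniformly distributed autocorrelations.} Let $\mathcal K_p\subset[-1,1]^p$ be the convex set of vectors $\varrho$ for which the symmetric Toeplitz matrix with first row $(1,\varrho)$ is positive definite. Define $\Pi_n$ as follows. Choose $p\ge1$ with probability $(n-1)n^{-p}$, choose $\varrho$ uniformly from $\mathcal K_p$, and independently choose a variance $v$ with $\log v$ standard normal. The parameter is the AR$(p)$ spectral density $g$ with variance $v$ and first $p$ autocorrelations $\varrho$. Write $\|a\|_1$ for the sum of the absolute values of the coefficients of a polynomial $a$.

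\begin{thm}\label{thm:bayes}
Let the observations come from any centered nondeterministic stationary Gaussian sequence, and put
\[
\varepsilon_n^2=\min_{p\ge1}\Big\{\log\frac{\sigma_p^2}{\sigma_\infty^2}+\frac{p\log(n\|a_p\|_1)}{n}\Big\}.
\]
Then $\varepsilon_n\to0$, and $\Pi_n(g:\ell(g,f)>M_n\varepsilon_n^2\,|\,X)\to0$ in probability for every $M_n\to\infty$.
\end{thm}

For instance, suppose that $\mu$ has a positive density that is H\"older of some order $s>0$. Approximating $1/f$ by trigonometric polynomials gives $\log(\sigma_p^2/\sigma_\infty^2)=O(p^{-2s})$, while $\|a_p\|_1=O(\sqrt p)$. So $\varepsilon_n=O((\log n/n)^{s/(2s+1)})$. The theorem applies equally when $f$ is unbounded on every arc or $\mu$ has a singular part.

\begin{proof}
Here constants may depend on $\mu$, and $n$ is large. Letting first $n$ and then $p$ tend to infinity shows that $\varepsilon_n\to0$. Let $p$ attain the minimum and put $m_0=n\varepsilon_n^2\ge p\log n$.

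Let $v_0$ and $\varrho_0\in\mathcal K_p$ be the true variance and autocorrelations, and let $\eta=1/(n\|a_p\|_1^2)$. Take for $B_n$ the models of order $p$ with
\[
v_0\le v\le(1+1/n)v_0,\qquad\varrho\in(1-\eta)\varrho_0+\eta\mathcal K_p.
\]
By convexity, $\Pi_n(B_n)\ge cn^{-p-1}\eta^p\ge e^{-Cm_0}$. For $g\in B_n$ we have
\[
T_{p+1}g\ge(1-1/n)T_{p+1}\mu,\qquad\int|a_p|^2g\le(1+1/n)(\sigma_p^2+v_0/n).
\]
Let $w_t$ and $w_t'$ be the conditional variances of $X_t$ given $X_1,\dots,X_{t-1}$ under $\mu$ and under $g$. Let $e_t$ be the mean square error, under $\mu$, of the predictor that is optimal for $g$. This predictor uses at most $p$ past values, so $e_t\le w_t'/(1-1/n)$. Further, $w_t\ge\sigma_\infty^2$ and $w_t'\le2v_0$ for all $t$, and $w_t'\le(1+C/n)\sigma_p^2$ for $t>p$. Therefore
\[
\KL(P_0,P_{T_ng})=\frac12\sum_{t=1}^n\Big(\log\frac{w_t'}{w_t}+\frac{e_t}{w_t'}-1\Big)\le Cp+\frac n2\log\frac{\sigma_p^2}{\sigma_\infty^2}\le Cm_0 .
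\]

Fix a large $M$ and put $m=Mm_0=o(n)$. Let $\Theta_n$ consist of the models of order at most $\bar p=\lfloor8m/\log n\rfloor$ with $|\log\sigma^2|\le n$. The order exceeds $\bar p$ with prior probability at most $ne^{-8m}$. Given the order $k$, the event $\varrho\in(1-e^{-n/2})\mathcal K_k$ has probability at least $1-ke^{-n/2}$. On this event the correlation matrix dominates $e^{-n/2}I$, so $e^{-n/2}v\le\sigma^2\le v$. Together with the tail of $\log v$, this gives
\[
\Pi_n(\Theta\setminus\Theta_n)\le ne^{-8m}+Ce^{-n/2}\le e^{-7m}\le e^{-6m}\Pi_n(B_n).
\]
By Proposition \ref{prop:rat}(c) and \eqref{eq:tri}, $\Theta_n$ is covered by $e^{Cm}$ sets of $D_0$-diameter at most $Cm$. Adjoin $\mu$ to $\Theta$ as the true parameter. Theorem \ref{thm:post} applies with $\alpha=1/2$, with $\sqrt M\varepsilon_n$ in place of $\varepsilon_n$, and with $r$ independent of $M$. So, apart from a set of expected posterior mass at most $C/M$, we have $g\in\Theta_n$ and $D_0(T_ng,T_n\mu)\le Cm$.

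For such $g$, Proposition \ref{prop:rat}(b), \eqref{eq:ar} and \eqref{eq:tri} give $D_0(T_ng,T_ng_p)\le Cm$. Then Proposition \ref{prop:rat}(a) gives $n\ell(g,g_p)\le Cm$. Since $n\ell(f,g_p)\le3m_0$, we conclude that $\ell(g,f)\le CM\varepsilon_n^2$. As $M$ can be taken arbitrarily large, the proof is complete.
\end{proof}

\section{Appendix}

Let $\Pol_N$ be the space of real polynomials of degree less than $N$, and let $\Pol_n^q$ be the space of polynomials of degree less than $n$ with coefficients in $\R^q$. A vector $x\in\R^{nq}$ acts on $h=\sum_th_tz^{t-1}\in\Pol_n^q$ by $x(h)=\sum_t\langle h_t,x_t\rangle$. A symmetric matrix $T$ is a quadratic form $T[h]$ on $\Pol_n^q$, and $\Sigma[h]$ is the variance of $X(h)$ under $P_\Sigma$. The matrix is block Toeplitz exactly when $T[zh]=T[h]$ for all $h\in\Pol_{n-1}^q$. Restricting $X$ to a subspace $u\Pol_N$ amounts to observing $N$ consecutive values of the series filtered by $u$.

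The first lemma says that, for Toeplitz forms, the subspaces in the Courant--Fischer theorem can be taken of this kind. The fixed point argument is Krein's proof of Pontryagin's theorem; see \cite{ikl}.

\begin{lem}\label{lem:filter}
Let $N\ge1$. If a symmetric block Toeplitz form $T$ on $\Pol_n^q$ is nonnegative on a subspace of dimension greater than $q(N-1)$, then there is $u\ne0$ of degree at most $n-N$ such that $T$ is nonnegative on $u\Pol_N$.
\end{lem}

\begin{proof}
We may replace $T$ by $T+\epsilon I$, normalize $u$, and pass to a limit. So assume that $T$ is nondegenerate, with $m>q(N-1)$ positive eigenvalues. Witt's theorem (\cite{serre}, Chapter IV) states that an injective form-preserving linear map from a subspace into a nondegenerate quadratic space extends to an isometry of the whole space. Hence multiplication by $z$ on $\Pol_{n-1}^q$ extends to a $T$-isometry $Q$ of $\Pol_n^q$.

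Choose coordinates in which $T=|x|^2-|y|^2$ on $\R^m\oplus\R^{nq-m}$. The $m$-dimensional subspaces on which $T\ge0$ are the graphs of the linear contractions $\R^m\to\R^{nq-m}$. These contractions form a compact convex set on which $Q$ acts continuously. By Brouwer's theorem, one such subspace $E$ is invariant under $Q$.

Require the coefficient of $z^{n-1}$ to vanish in each of $u,Qu,\dots,Q^{N-2}u$. These $q(N-1)$ linear equations have a nonzero solution $u\in E$. By induction, $Q^ju=z^ju$ for $j\le N-1$. Thus $\deg u\le n-N$ and $u\Pol_N\subset E$.
\end{proof}

For $0\le k\le N/2$, let $\mathcal R_{N,k}\subset\R^N$ be the set of scalar sequences of order at most $k$. It is a union of linear subspaces.

\begin{lem}\label{lem:pack}
Let $\V$ be the image of $\mathcal R_{N,k}$ under any linear map $L:\R^N\to\R^m$. An $r$-separated subset of $\V$ that lies in a Euclidean ball of radius $R$ has at most $\binom Nk(1+2R/r)^{4k}$ points.
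\end{lem}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$ we use two classical facts. First, the complex sequences that satisfy \eqref{eq:rec} with some nonzero complex $(a_0,\dots,a_k)$ form the cone $V\subset\mathbb C^N$ over a secant variety of the rational normal curve. It is irreducible, of dimension $2k$ and degree $\binom{N-k}{k}$ (\cite{ik}, Section 1.3). Second, let $V$ be an algebraic set of pure complex dimension $d$ in a Hermitian space. Then
\[
\frac{\operatorname{vol}_{2d}(V\cap B(x,s))}{\pi^ds^{2d}/d!}
\]
is at most $\deg V$ for all $x$ and $s$, and by Lelong's inequality it is at least $1$ if $x\in V$ (\cite{chi}, Chapter 3).

Suppose that $L$ is injective. We may take the center of the ball in its range. Extend the norm $|Lx|$ to a Hermitian norm on $\mathbb C^N$. The open balls of radius $r/2$ around the preimages of the given points are disjoint and lie in a ball of radius $R+r/2$. Comparing the volumes of their intersections with $V$ proves the bound. For general $L$, fix preimages of finitely many of the points, apply the bound to $x\mapsto(Lx,\epsilon x)$, and let $\epsilon\to0$.
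\end{proof}

Let $Z$ be a standard normal vector. We use Dudley's entropy bound, and the facts that an $A$-Lipschitz function of $Z$ has variance at most $A^2$ and falls below its mean by $y$ with probability at most $e^{-y^2/2A^2}$; see \cite{blm}. We also use
\begin{equation}\label{eq:lm}
P\big(Z^TMZ-\tr M>2\sqrt{y\tr M^2}+2y\|M\|\big)\le e^{-y}\qquad(M\ge0),
\end{equation}
which is Lemma 1 of \cite{lm}, and the elementary bound
\begin{equation}\label{eq:chi}
P(\chi_m^2>y)\le2^{m/2}e^{-y/4}\le e^{-y/8}\qquad(y\ge3m).
\end{equation}

\begin{lem}\label{lem:gauss}
Let $\V\subset\R^m$ be as in Lemma \ref{lem:pack}, and let $Z$ be standard normal in $\R^m$.
\begin{itemize}
\item[(a)] If $k\ge1$ and $H$ is a subspace of dimension at most $k$, then
\[
E\dist(Z,\V+H)\ge\sqrt m-\frac{Ck\log(eN/k)}{\sqrt m}.
\]
\item[(b)] There is a universal $\eta_0>0$ such that, if $m\ge N/2$, $k\le N/32$ and $0<\eta\le\eta_0$, then for every $x$
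\[
P\big(\dist(Z+x,\V)\le\eta\sqrt m\big)\le\eta^{N/8}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\pi$ be the orthogonal projection onto $H^\perp$. Since $\pi\V$ is a union of subspaces,
\[
\dist(Z,\V+H)^2=|\pi Z|^2-G^2,\qquad G=\sup\{\langle Z,v\rangle:v\in\pi\V,\ |v|\le1\}.
\]
Lemma \ref{lem:pack} applies to $\pi\V$, so Dudley's bound gives $(EG)^2\lesssim k\log(eN/k)$. Both $G$ and the distance are $1$-Lipschitz in $Z$, and hence have variance at most $1$. The square of the expected distance is therefore at least $m-Ck\log(eN/k)$. Now use $\sqrt{(m-y)_+}\ge\sqrt m-y/\sqrt m$.

(b) By \eqref{eq:chi}, the event $|Z|>\sqrt m/\eta$ has probability at most $e^{-N/(16\eta^2)}$. A maximal $\eta\sqrt m$-separated subset of $\V\cap B(x,(\eta^{-1}+\eta)\sqrt m)$ has at most $2^N(5\eta^{-2})^{N/8}$ points. If $|Z|\le\sqrt m/\eta$ and the event in (b) occurs, then $Z+x$ is within $2\eta\sqrt m$ of one of these points. For each point this has probability at most $(C\eta)^m\le(C\eta)^{N/2}$. The total is at most $e^{-N/(16\eta^2)}+C^N\eta^{N/4}$, which is at most $\eta^{N/8}$ for small $\eta$.
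\end{proof}

\medskip
\noindent{\it The residuals.} Fix $\Sigma_0,\Sigma_1\in\T_n$ and write $t_i=t_i(\Sigma_0|\Sigma_1)$. For $l\ge0$ put
\[
N_l=4^l,\qquad i_l=q(N_l-1)+1,\qquad\tau_l=t_{i_l},
\]
and consider only those $l$ with $i_l\le nq$ and $\tau_l>0$. Since $i_{l+1}-i_l=3qN_l$, every nondecreasing function $\psi\ge0$ satisfies
\begin{equation}\label{eq:cond}
\sum_{i:\,t_i>0}\psi(t_i)\le3q\sum_lN_l\,\psi(\tau_l).
\end{equation}
The form $\Sigma_0-e^{\tau_l}\Sigma_1$ is nonnegative on a subspace of dimension $i_l$. By Lemma \ref{lem:filter} it is nonnegative on $u_l\Pol_{N_l}$ for some $u_l\ne0$ of degree at most $n-N_l$. Let $E_l$ consist of the elements of $u_l\Pol_{N_l}$ that are $\Sigma_0$-orthogonal to $u_j\Pol_{N_j}$ for all $j<l$, and let $m_l=\dim E_l$. Then
\begin{equation}\label{eq:blocks}
\tfrac23N_l\le m_l\le N_l,\qquad\Sigma_0\ge e^{\tau_l}\Sigma_1\ \text{ on }E_l,
\end{equation}
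and the restrictions of $X$ to the spaces $E_l$ are independent under $P_{\Sigma_0}$.

Choose $\Gamma\in\{\Sigma_0,\Sigma_1\}$ and integers $0\le k_l\le N_l/2$. For a linear functional $x$ and a subspace $F\subset E_l$, write
\[
|x|_F=\sup\{x(h):h\in F,\ \Gamma[h]\le1\}.
\]
With the norm $|\cdot|_{E_l}$, the dual of $E_l$ is a Euclidean space of dimension $m_l$. Identify a functional $y$ on $u_l\Pol_{N_l}$ with the sequence $(y(u_lz^{t-1}))_{t\le N_l}$, and let $\V_l$ be the set of restrictions to $E_l$ of the elements of $\mathcal R_{N_l,k_l}$. Our tests use the residuals
\[
r_l(x)=\inf_{y\in\V_l}|x-y|_{E_l},\qquad x\in\R^{nq}.
\]

\begin{lem}\label{lem:res}
Let $\Sigma\in\T_n$, and let $k',k''\ge0$ be integers with $k'+k''\le k_l$. Suppose that $\ord\xi\le k'$ and that at most $k''$ of the numbers $t_i(\Sigma|\Sigma_1)$ exceed $s$. Then there is a subspace $F_l\subset E_l$ such that
\[
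\Sigma\le e^s\Sigma_1\ \text{ on }F_l,\qquad r_l(x+\xi)\le|x|_{F_l}\ \text{ for all }x.
\]
\end{lem}

\begin{proof}
The form $h\mapsto(e^s\Sigma_1-\Sigma)[u_lh]$ on $\Pol_{N_l}$ is Toeplitz and is nonnegative on a subspace of dimension $N_l-k''$. By Lemma \ref{lem:filter} with $q=1$, it is nonnegative on $a\Pol_{N_l-k''}$ for some $a\ne0$ of degree at most $k''$. By \eqref{eq:rec}, there is a scalar polynomial $b\ne0$ of degree at most $k'$ such that $\xi$ vanishes on $b\Pol^q_{n-k'}$.

Put $G=u_lab\,\Pol_{N_l-k_l}$ and $F_l=E_l\cap G$. Then $\Sigma\le e^s\Sigma_1$ on $G$, and $\xi$ vanishes on $G$. Every functional on $u_l\Pol_{N_l}$ that vanishes on $G$ has order at most $k_l$. The restrictions of these functionals to $E_l$ are exactly the functionals that vanish on $F_l$. The distance from $x+\xi$ to this subspace of $\V_l$ is $|x+\xi|_{F_l}=|x|_{F_l}$.
\end{proof}

We need one more inequality. In dimension one, $\int\varphi_v^2/\varphi_1=(v(2-v))^{-1/2}$ for $0<v<2$. So the Cauchy--Schwarz inequality gives, for all Borel sets $A$,
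\begin{equation}\label{eq:change}
P_{\Sigma'}(A)\le P_{\Sigma_0}(A)^{1/2}\,e^{CD_1(\Sigma',\Sigma_0)}\qquad\text{if }t_1(\Sigma'|\Sigma_0)\le\tfrac12 .
\end{equation}
Here $\Sigma'$ need not be Toeplitz.

\begin{proof}[Proof of Theorem \ref{thm:test} for $D_0$]
Exchanging $\Sigma_0$ and $\Sigma_1$ if necessary, we assume that the positive $t_i$ contribute at least $\Delta/2$ to $\Delta$. Put $\nu_l=\min\{\tau_l,1\}$ and $S'=\sum_lm_l\nu_l^2$. By \eqref{eq:cond} and \eqref{eq:blocks}, $S'\ge\Delta/(9q)$. The indices with $N_l<S'/4$ contribute at most $S'/3$. Discard them, and let $S=\sum_lm_l\nu_l^2$ be the sum over the remaining indices. Then $S\ge\Delta/(14q)$ and $N_l\ge S/4$ for all remaining $l$. Since $\min\{N_l,N_j\}=2^{-|l-j|}\sqrt{N_lN_j}$ and $\sum_l1/N_l\le16/(3S)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sums}
\sum_{l,j}\nu_l\nu_j\min\{N_l,N_j\}\le5S,\qquad\sum_l\nu_l\le3.
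\end{equation}

We shall fix a small universal $\kappa\le1/16$, and then a small universal $\delta\le\kappa/8$. We may assume $\kappa S\ge4$, since otherwise $\Delta/q$ is bounded and the assertion is trivial for large $C_0$. Take $\Gamma=\Sigma_1$ and $k_l=k=2\lfloor\kappa S\rfloor$, and define
\[
U(x)=\sum_l\nu_l\big(r_l(x)^2-m_l\big),\qquad A_1=\{U\le S/2\},\qquad A_0=\{U>S/2\}.
\]
It suffices to bound the error probabilities by $e^{-cS}$ when $\ord\xi\le\delta S$ and $D_0(\Sigma,\Sigma_j)\le\delta S$.

\smallskip
\emph{The ball around $\Sigma_1$.} Let $s_i=t_i(\Sigma|\Sigma_1)$ and $b_i=\min\{s_i^+,1\}$. Then $\sum_ib_i^2\le\delta S$, so at most $k/2$ of the $s_i$ exceed $1$. Apply Lemma \ref{lem:res} with $s=1$ and $k'=k''=k/2$. Writing $X=\xi+\Sigma^{1/2}Z$, we get
\[
U(X)\le\sum_l\nu_l\,(Z^TM_lZ-m_l),\qquad\text{where }Z^TM_lZ=|\Sigma^{1/2}Z|_{F_l}^2 .
\]
The nonzero eigenvalues of $M_l$ are those of $\Sigma$ relative to $\Sigma_1$ on $F_l$. There are at most $m_l$ of them. By Lemma \ref{lem:res} and interlacing, the $i$th is at most $\min\{e,e^{s_i}\}\le1+2b_i$. By \eqref{eq:sums}, the mean of the right side is therefore at most
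\[
2\sum_ib_i\sum_{l:\,N_l\ge i}\nu_l\le2\sqrt{\delta S}\,\sqrt{5S}\le S/4
\]
for small $\delta$. Since $\tr(M_lM_j)\le e^2\min\{N_l,N_j\}$, the matrix $M=\sum_l\nu_lM_l$ satisfies $\tr M^2\le5e^2S$ and $\|M\|\le3e$. Now \eqref{eq:lm} gives $P(X\in A_0)\le e^{-cS}$.

\smallskip
\emph{The ball around $\Sigma_0$.} We first show that, for every subspace $H\subset\R^{nq}$ of dimension less than $k$,
\begin{equation}\label{eq:H}
P_{\Sigma_0}(A_1+H)\le e^{-S/512}.
\end{equation}
Under $P_{\Sigma_0}$, the restrictions of $X$ to the $E_l$ are independent, and by \eqref{eq:blocks} their covariances dominate $(1+\nu_l)I$. We can thus represent them as $\sqrt{1+\nu_l}\,Z_l+Z_l'$, where all the vectors are independent and the $Z_l$ are standard normal. Condition on the $Z_l'$. Let $H_l$ be spanned by $Z_l'$ and the restrictions to $E_l$ of the elements of $H$, and put $\zeta_l=\dist(Z_l,\V_l+H_l)$. For every $x\in H$,
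\[
r_l(X-x)^2\ge(1+\nu_l)\zeta_l^2\ge(1+\nu_l)\big(m_l+2\sqrt{m_l}(\zeta_l-\sqrt{m_l})\big).
\]
Consequently
\[
\inf_{x\in H}U(X-x)\ge S+Y,\qquad Y=2\sum_l\nu_l(1+\nu_l)\sqrt{m_l}\,(\zeta_l-\sqrt{m_l}).
\]
By Lemma \ref{lem:gauss}(a) and the inequality $\log(ey)\le4y^{1/4}$,
\[
-EY\lesssim\sum_l\nu_lk^{3/4}N_l^{1/4}\lesssim k^{3/4}\sqrt S\,\Big(\sum_lN_l^{-1/2}\Big)^{1/2}\lesssim\kappa^{3/4}S.
\]
Fix $\kappa$ so that $EY\ge-S/4$. As a function of $(Z_l)$, $Y$ is $4\sqrt S$-Lipschitz. Hence $P(Y\le-S/2)\le e^{-S/512}$, which proves \eqref{eq:H}.

Now let $D_0(\Sigma,\Sigma_0)\le\delta S$. Choose coordinates in which $\Sigma_0=I$ and $\Sigma=\operatorname{diag}(e^{s_i})$. Let $H$ be spanned by $\xi$ and the axes with $|s_i|>1/2$, so that $\dim H\le1+4\delta S<k$. Obtain $\Sigma'$ by replacing these $s_i$ by $0$. Then $D_1(\Sigma',\Sigma_0)\le\delta S$, and the laws $N(\xi,\Sigma)$ and $P_{\Sigma'}$ agree modulo $H$. By \eqref{eq:change} and \eqref{eq:H},
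\[
N(\xi,\Sigma)(A_1)\le P_{\Sigma'}(A_1+H)\le e^{-S/1024+C\delta S}\le e^{-cS}
\]
for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test} for $D_1$]
Fix a universal $B\ge5$ with $e^{-B/8}\le\eta_0$. If $D_0(\Sigma_0,\Sigma_1)\ge\Delta/(2B)$, the previous test suffices, because $D_0\le D_1$. Otherwise the terms with $|t_i|\le B$ contribute less than $\Delta/2$ to $\Delta$. After a possible exchange of the two matrices, we then have $\sum_{t_i>B}t_i\ge\Delta/4$.

Keep only the indices with $\tau_l>B$, and put $w_l=N_l\tau_l$ and $S=\sum_lw_l$. By \eqref{eq:cond}, $S\ge\Delta/(12q)$. Take $\Gamma=\Sigma_0$ and $k_l=\lfloor N_l/32\rfloor$. Let $I_l$ be the indicator of the event $r_l(X)\le e^{-\tau_l/8}\sqrt{m_l}$, let
\[
A_1=\Big\{\sum_lw_lI_l\ge S/2\Big\},
\]
and let $A_0$ be its complement. We bound the errors when $D_1(\Sigma,\Sigma_j)\le\delta S$, for a small universal $\delta$.

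\smallskip
\emph{The ball around $\Sigma_0$.} Under $N(x,\Sigma_0)$, for any $x$, the $I_l$ are independent, and $P(I_l=1)\le e^{-w_l/64}$ by Lemma \ref{lem:gauss}(b). Since $w_l\ge4^l$, Markov's inequality gives
\[
N(x,\Sigma_0)(A_1)\le e^{-S/256}\prod_l(1+e^{-w_l/128})\le Ce^{-S/256}.
\]
Choose coordinates in which $\Sigma_0=I$ and $\Sigma=\operatorname{diag}(e^{s_i})$, and put $\Sigma'=\operatorname{diag}(\min\{e^{s_i},1\})$. The law $P_\Sigma$ is a mixture of translates of $P_{\Sigma'}$. So \eqref{eq:change} gives $P_\Sigma(A_1)\le Ce^{-S/512+C\delta S}\le Ce^{-cS}$.

\smallskip
\emph{The ball around $\Sigma_1$.} Let $s_i=t_i(\Sigma|\Sigma_1)$ and $b_i=s_i1_{\{s_i>1\}}$. The sequence $(b_i)$ is nonincreasing and its sum is at most $\delta S$. Call $l$ \emph{bad} if $s_{k_l+1}>\tau_l/2$, and \emph{good} otherwise. For each $i\ge1$, the $N_l$ with $k_l+1\le i$ sum to at most $43i$. Summation by parts therefore gives
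\[
\sum_{l\text{ bad}}w_l\le2\sum_lN_lb_{k_l+1}\le86\sum_ib_i\le S/4 .
\]
For good $l$, Lemma \ref{lem:res} provides a subspace $F_l$ on which $\Sigma\le e^{\tau_l/2}\Sigma_1\le e^{-\tau_l/2}\Sigma_0$. Thus $r_l(X)^2$ is stochastically smaller than $e^{-\tau_l/2}\chi^2_{m_l}$. By \eqref{eq:chi},
\[
P_\Sigma(I_l=0)\le e^{-v_l/8},\qquad v_l=m_le^{\tau_l/4}.
\]
If $v_l\le y$, then $N_l\le3y/2$ and $w_l\le8N_le^{\tau_l/8}\le10\sqrt{N_ly}$. So the indices with $v_l\le y$ have total weight at most $25y$. On $A_0$, the good indices with $I_l=0$ have total weight greater than $S/4$, and hence one of them has $v_l>S/100$. It follows that
\[
P_\Sigma(A_0)\le\sum_{l:\,v_l>S/100}e^{-v_l/8}\le e^{-S/1600}\sum_le^{-m_l/16}\le Ce^{-S/1600}.
\]
This completes the proof of Theorem \ref{thm:test}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\Gamma=I+vv^T$ with $v$ standard normal in $\R^n$. The mixture of the laws $P_\Gamma$ is the law of $Z+gv$, where $Z$, $v$ and the scalar $g$ are independent and standard normal. Given $g$, this law is $N(0,(1+g^2)I)$. The event $|g^2-1|\le n^{-1/2}$ has probability at least $cn^{-1/2}$. On this event the conditional law has divergence at most $1/8$ from $P_{2I}$, and so is within $1/4$ of it in total variation. This proves the inequality for the unconditioned mixture. Conditioning on $|v|^2\le3n$ changes the mixture by at most $e^{-3n/8}$ in total variation, and ensures that $D_1(\Gamma,I)\le\log(1+3n)$.
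\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
We argue as in Proposition 1 of \cite{xing}. Let $B\subset\Theta_1$ be nonempty and of diameter at most $\delta_0\varepsilon$. Choose $\theta_1\in B$ and apply Theorem \ref{thm:test} to $\Sigma_{\theta_0}$ and $\Sigma_{\theta_1}$. Here $\Delta>n\varepsilon^2$, so the ball around $\Sigma_{\theta_1}$ contains $\Sigma_\theta$ for all $\theta\in B$. With $Y=\int_BR_\theta\,\Pi_n(d\theta)$, H\"older's inequality and Fubini's theorem give
\[
P_0Y^\alpha\le P_0(A_1)^{1-\alpha}(P_0Y)^\alpha+(P_0Y1_{A_0})^\alpha\le2C_0e^{-Kn\varepsilon^2}\Pi_n(B)^\alpha .
\]
Sum over a cover of $\Theta_1$, using the subadditivity of $y\mapsto y^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
Put $m=n\varepsilon_n^2$ and $\bar R=\Pi_n(B_n)^{-1}\int_{B_n}R_\theta\,\Pi_n(d\theta)$. By Jensen's inequality, and since $P_0(\log\bar R)^+\le P_0\bar R=1$,
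\[
P_0(-\log\bar R)^+\le1+\sup_{\theta\in B_n}\KL(P_0,P_{\Sigma_\theta}).
\]
So $P_0(\bar R<e^{-5m})$ is at most the last term in the theorem. If $B_n\subset W_n(\theta_0,\varepsilon_n)$, Jensen's inequality gives $P_0\bar R^{-1/2}\le e^{3m/2}$, and this probability is at most $e^{-m}$.

On the event $\bar R\ge e^{-5m}$, the denominator of the posterior is at least $e^{-5m}\Pi_n(B_n)$. By (ii), the set $\Theta\setminus\Theta_n$ then contributes at most $e^{-m}$ to the expectation. The rest of the set in question is covered by the shells in (i). A probability does not exceed its $\alpha$th power, so by Proposition \ref{prop:int} the shells contribute at most
\[
2C_0e^{5m}\sum_{j\ge r}e^{-Kj^2m/2}\le2C_0e^{5m}\sum_{j\ge1}e^{-6jm}\le4C_0e^{-m}.
\]
The last assertion holds because the expectations are then summable in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sel}]
We use a variant of the tournaments of Le Cam and Birg\'e \cite{lec,bir2}. Put $\kappa=c_0/q$ and $\Delta_{ij}=D(\Gamma_i,\Gamma_j)$. For each unordered pair of indices, fix a test from Theorem \ref{thm:test}, and say that $i$ beats $j$ if it selects $\Gamma_i$. Define
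\[
\operatorname{score}(j)=\max\Big\{2\omega_j/\kappa,\ \sup\{\Delta_{ij}:\ \Delta_{ij}>2\omega_i/\kappa\text{ and }i\text{ beats }j\}\Big\}.
\]
Only finitely many weights lie below any given bound, so the minimal score is attained. Let $\hat\jmath$ be the first minimizer.

Fix $j$, and take $\xi=0$ if $D=D_1$. Let $y\ge\kappa^{-1}\max\{2\omega_j,D(\Sigma,\Gamma_j),\ord\xi\}$. By Theorem \ref{thm:test},
\[
P(\operatorname{score}(j)>y)\le\sum_iC_0e^{-\max\{\kappa y,\,2\omega_i\}}\le C_0e^{-\kappa y/2}.
\]
If $\operatorname{score}(j)\le y$, then also $\operatorname{score}(\hat\jmath)\le y$, and so $2\omega_{\hat\jmath}/\kappa\le y$. In that case $\Delta_{\hat\jmath j}\le y$, since otherwise the loser of the test between $\hat\jmath$ and $j$ would have a score greater than $y$. Integrating over $y$ and using \eqref{eq:tri} proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rat}]
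By interlacing, restricting two positive definite forms to a subspace of codimension $k$ does not increase $D_0$, and decreases it by at most $2k$. The same holds for Hermitian forms, and complexification does not change $D_0$.

(a) We may assume $n>2p$. Write $g=|b/a|^2$ and $g'=|b'/a'|^2$, with polynomials of degree at most $p$. On the subspace $aa'\Pol_{n-2p}$, of codimension $2p$, the two forms become $\int|ba'h|^2$ and $\int|b'ah|^2$ for $h\in\Pol_{n-2p}$. The polynomials inside these integrals have degree less than $n$. So the integrals equal averages over any $n$ equally spaced points $z_1,\dots,z_n$ of the circle.

Suppose these points avoid the zeros of $bb'$. After complexification, the two forms are then also the restrictions, to a subspace of codimension $2p$ in $\mathbb C^n$, of diagonal forms with ratios $g(z_j)/g'(z_j)$. Hence
\[
\Big|D_0(T_ng,T_ng')-\sum_{j=1}^n\min\Big\{1,\log^2\frac{g(z_j)}{g'(z_j)}\Big\}\Big|\le4p.
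\]
Average over rotations of the points.

(b) We may assume that $n>p$ and that the measure $\nu=\mu/g$ is finite. For $h\in\Pol_{n-p}$ we have $\int|ah|^2d\mu=\int|bh|^2d\nu$ and $\int|ah|^2g=\int|bh|^2$. Therefore
\[
D_0(T_n\mu,T_ng)\le2p+D_0(T_n\nu,I)\le2p+3(\tr T_n\nu-n-\log\det T_n\nu).
\]
The trace equals $n\int d\mu/g$. The determinant is the product of the first $n$ prediction error variances of $\nu$, each of which is at least $\exp\int\log(f/g)$.

(c) Round the real and imaginary parts of all $\alpha_j,\beta_j$ toward zero to multiples of $n^{-3}$, and round $\log\sigma^2$ toward zero to a multiple of $1/n$. The resulting density $g'$ is in $\A_{p,n}$, and there are at most $n^{Cp}$ possibilities for it. For $|\alpha|,|\alpha'|\le1$, Parseval's identity gives
\[
\int\big(\log|1-\alpha z|^2-\log|1-\alpha'z|^2\big)^2=2\sum_{h\ge1}\frac{|\alpha^h-\alpha'^h|^2}{h^2}\lesssim|\alpha-\alpha'|.
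\]
So $\ell(g,g')\lesssim p^2n^{-3}+n^{-2}\lesssim1/n$, and (a) completes the proof.
\end{proof}

\end{document}
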